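# SHARP LAST-ITERATE EXPONENTS FOR THE MAX–MIN SELECTION RULE IN SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some recent methods for bilevel variational inequalities with split constraints average a step for the most violated constraint with a step, of weight $\gamma$, for the least violated one. We determine how the second step affects the largest residual of the last iterate, in the worst case over all dimensions and all numbers of constraints. For metric projections, linear operators of norm at most one, a constant weight and a constant step size $\tau\le1$, we find an exponent $\rho$ such that this residual is $O(n^{-\rho})$, and we prove that no larger exponent is valid. For $\tau=1$, the exponent exceeds the value $1/4$ of the purely greedy rule when $0<\gamma<1/2$, equals it when $1/2\le\gamma\le2/3$, and is smaller when $\gamma>2/3$. For convex feasibility with exact projections it is $(1+2\gamma-2\gamma^2)/(4+4\gamma)$ if $\gamma\le1/2$ and $1/4$ otherwise. Deleting the second step while keeping the weight of the first always increases the exponent. We also derive a feasibility rate for the bilevel method when the lower level consists of these split constraints alone.

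**Keywords and Phrases:** Split feasibility problem, most violated constraint, least violated constraint, last-iterate convergence rate, bilevel variational inequality.

**2020 Mathematics Subject Classification:** 47J25, 65K15, 90C25, 90C60.

## 1. Introduction

Throughout, $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ are real Hilbert spaces, $P_Q$ is the metric projection onto a nonempty closed convex set $Q$, and $d(\cdot,Q)$ is the distance to $Q$. Given bounded linear operators $\mathcal T_i:\mathcal H\to\mathcal H_i$ and mappings $S_i:\mathcal H_i\to\mathcal H_i$, the split common fixed point problem (SCFPP) asks for a point $x$ with $\mathcal T_ix\in\mathrm{Fix}(S_i)$ for all $i$. Its basic case $S_i=P_{Q_i}$ is the multiple-set split feasibility problem (MSFP) [3]:
$$\text{Find } x\in\Omega:=\bigcap_{i=1}^N\mathcal T_i^{-1}(Q_i).$$
When every $\mathcal T_i$ is the identity, this is the convex feasibility problem (CFP).

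Eslamian and Kamandi [7] solved a strongly monotone variational inequality problem (VIP) over the solutions of an SCFPP by using two constraints per iteration, the most violated and the least violated. We call this the *max–min rule*. Ceng, Ghosh, Rehman and Zhao [2] added a pseudomonotone lower-level VIP with operator $A$ and feasible set $C$. Besides hypotheses on $A$ and consistency of the constraints, they assume the following:

(i) each $S_i$ is $\xi_i$-demimetric, and $I-S_i$ is demiclosed at zero;

(ii) the upper-level operator $F$ is strongly monotone and Lipschitz continuous;

(iii) $\{\gamma_n\}$ stays asymptotically away from $0$ and $1$, and $\sigma_n\to0$, $\sum\sigma_n=\infty$, $\varepsilon_n/\sigma_n\to0$.

**Algorithm 1.1** (see [2], Algorithm 1, here in condensed form).

*Step 1.* Put $w_n=x_n+\alpha_n(x_n-x_{n-1})+\beta_n(w_{n-1}-x_{n-1})$, where $\alpha_n,\beta_n\in[0,1]$ are such that each added term has norm at most $\varepsilon_n$.

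*Step 2.* Obtain $q_n$ from $w_n$ by a subgradient extragradient step. If $A=0$ and $C=\mathcal H$, then $q_n=w_n$.

*Step 3.* Let $i_n$ maximize and $\iota_n$ minimize $\|(I-S_i)\mathcal T_iq_n\|$ over $i$.

*Step 4.* Put
$$z_n=q_n-(1-\gamma_n)\tau_{n,i_n}\mathcal T_{i_n}^*(I-S_{i_n})\mathcal T_{i_n}q_n-\gamma_n\tau_{n,\iota_n}\mathcal T_{\iota_n}^*(I-S_{\iota_n})\mathcal T_{\iota_n}q_n .$$

*Step 5.* Put $x_{n+1}=z_n-\sigma_nFz_n$.

For projections one has $\xi_i=-1$. The step sizes must then be bounded and, for a fixed $\epsilon>0$ and nonzero residuals, satisfy
$$\epsilon\le\tau_{n,i}\le\frac{2\|(I-S_i)\mathcal T_iq_n\|^2}{\|\mathcal T_i^*(I-S_i)\mathcal T_iq_n\|^2}-\epsilon. \tag{1}$$

Strong convergence is established in [2, Theorem 3.8], without a rate. The proof never uses the minimality of $\iota_n$. So it is natural to ask: *does the step for the least violated constraint make the method faster or slower?*

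The point of comparison is the classical greedy method.

**Algorithm 1.2** (remotest set control, see [8, 10]). For the CFP, put $q_{n+1}=P_{Q_{i_n}}q_n$, where $Q_{i_n}$ is a set farthest from $q_n$.

Its rates for subspaces are studied in [1], and a recent extension of the control is given in [4]. Algorithm 1.2 is the subgradient method with Polyak's step size for $\max_id(\cdot,Q_i)$. Zamani and Glineur [13] showed that the last iterate of Polyak's method has the exact worst-case order $n^{-1/4}$, although the best iterate has order $n^{-1/2}$. They also recovered $n^{-1/2}$ with modified step sizes. For the last iterate under random control, see [5]. These results do not cover the max–min rule, whose direction is not a subgradient of the largest residual. We know of no earlier rate analysis of this rule.

We answer the question for the MSFP with $\|\mathcal T_i\|\le1$, $\gamma_n\equiv\gamma\in[0,1)$ and $\tau_{n,i}\equiv\tau\in(0,1]$. We measure the largest residual after $n$ repetitions of Steps 3 and 4, in the worst case over all dimensions and all $N$. Theorem 3.8 identifies the exact exponent as the minimum of an explicit rational function of two variables. For $\tau=1$ we obtain the following.

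(a) The max–min rule has a strictly better exponent than the greedy rule exactly when $0<\gamma<1/2$, and a strictly worse one exactly when $\gamma>2/3$.

(b) For the CFP it is never worse. The best weight is $(\sqrt6-2)/2$, with exponent $(3-\sqrt6)/2\approx0.2753$.

(c) Minimality is essential. If the second index is arbitrary, the worst-case exponent is below $1/4$ for every $\gamma\in(0,1)$.

(d) Omitting the second step, with the weight $1-\gamma$ of the first unchanged, is better still and gives $(1+\gamma)/4$.

The upper bounds use the moving reference points of Zamani and Glineur [12]. The lower bounds prescribe a Gram matrix, as in performance estimation [6]. Two ingredients are new. The smallest residual enters the Lyapunov function, and our examples keep *every* residual between the two selected ones at *every* iteration.

Section 2 collects the tools. Section 3 proves the rates and applies them to Algorithm 1.1. Section 4 tabulates the exponents and shows what happens when the hypotheses are relaxed.

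## 2. Preliminaries

**Definition 2.1.** For an MSFP and $x\in\mathcal H$, put
$$r_i(x)=d(\mathcal T_ix,Q_i),\qquad G_i(x)=\mathcal T_i^*(I-P_{Q_i})\mathcal T_ix,$$
$$\overline r(x)=\max_ir_i(x),\qquad \underline r(x)=\min_ir_i(x).$$

**Lemma 2.2.** *Suppose that $\|\mathcal T_i\|\le1$ for all $i$. Then $\overline r$ is convex, $\overline r$ and $\underline r$ are $1$-Lipschitz, and for all $x,y,v\in\mathcal H$:*

(i) $\|G_i(x)\|\le r_i(x)$;

(ii) $\langle G_i(x),x-y\rangle\ge r_i(x)\big(r_i(x)-\overline r(y)\big)$;

(iii) $r_i(x-v)^2\le r_i(x)^2-2\langle G_i(x),v\rangle+\|v\|^2$.

*Proof.* Each $r_i$ is convex and $1$-Lipschitz, and (i) is clear. Drop the index and put $u=\mathcal Tx-P_Q\mathcal Tx$. Then
$$\langle u,\mathcal Tx-\mathcal Ty\rangle=\|u\|^2+\langle u,P_Q\mathcal Tx-P_Q\mathcal Ty\rangle+\langle u,P_Q\mathcal Ty-\mathcal Ty\rangle .$$
The middle term is nonnegative, and the last is at least $-\|u\|\,\overline r(y)$. This gives (ii). Squaring $r(x-v)\le\|u-\mathcal Tv\|$ gives (iii). □

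**Lemma 2.3.** (see [11, Theorem 28.2]) *Let $\Phi,g_1,\dots,g_l$ be real convex functions on $D=[0,\infty)^3$. Suppose that all $g_i$ are negative at some interior point of $D$, and that $\Phi\ge0$ wherever all $g_i\le0$. Then there are $\lambda_i\ge0$ such that $\Phi+\sum_i\lambda_ig_i\ge0$ on $D$.*

**Lemma 2.4.** (Hardy's inequality, see [9, Theorem 326]) *Every real sequence $y\in\ell^2$ satisfies*
$$\sum_{t\ge1}\Big(\frac1t\sum_{s\le t}y_s\Big)^2\le4\sum_{t\ge1}y_t^2.$$

## 3. Main results and convergence rates

We work under the following conditions.

(C1) Each $Q_i\subset\mathcal H_i$ is closed and convex, and $\|\mathcal T_i\|\le1$.

(C2) $\Omega\ne\emptyset$.

(C3) The weights satisfy $a>0$, $b\ge0$ and $a+b\le1$.

In the notation of Algorithm 1.1, $a=(1-\gamma)\tau$ and $b=\gamma\tau$. The perturbations $e_k$ below will represent its remaining steps.

---

**Algorithm 1**

**Initialization:** Take $q_0\in\mathcal H$ and $k=0$.

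**Step 1:** Choose $i_k,\iota_k$ with $r_{i_k}(q_k)=\overline r(q_k)$ and $r_{\iota_k}(q_k)=\underline r(q_k)$.

**Step 2:** Put $z_k=q_k-aG_{i_k}(q_k)-bG_{\iota_k}(q_k)$.

**Step 3:** Put $q_{k+1}=z_k+e_k$, increase $k$ by one and go to Step 1.

---

Let $E_n(a,b)$ be the supremum of $\overline r(q_n)$ over all problems satisfying (C1) and (C2), and all runs with $d(q_0,\Omega)\le1$ and $e_k\equiv0$. The spaces and the number $N$ are arbitrary. Define
$$\mathcal R(m,h)=\frac{2a+2bm^2-h^2}{4(a+bm)},\qquad \rho(a,b)=\min_{(m,h)\in\mathcal A}\mathcal R(m,h),$$
where $\mathcal A$ consists of the pairs $(m,h)\in[0,\infty)^2$ with
$$\begin{aligned}h-bm&\le a,&\qquad (2-b)h&\le2a,\\ (2-a)h^2-2bmh+am^2&\le a,&\qquad (2-a-b)h^2+am^2&\le a.\end{aligned} \tag{2}$$
We number these four inequalities in reading order. The variables $m$ and $h$ stand for the smallest residual and the step length, both relative to the largest residual.

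**Remark 3.1.** The set $\mathcal A$ is a compact subset of $[0,1]^2$ and contains $(0,a)$. Whenever $0\le h\le a+bm$, the Cauchy–Schwarz inequality gives $h^2\le a+bm^2$, so $\mathcal R(m,h)>0$. Hence $0<\rho(a,b)\le(2-a)/4<1/2$.

The first lemma is a Fejér-type inequality that holds at every reference point, feasible or not.

**Lemma 3.2.** *Assume (C1)–(C3) and let $\rho=\rho(a,b)$. There is $\lambda\ge0$, depending only on $a$ and $b$, such that for all $k$ and all $y\in\mathcal H$,*
$$\begin{aligned}\|z_k-y\|^2+\lambda\underline r(z_k)^2\le{}&\|q_k-y\|^2+\lambda\underline r(q_k)^2\\&-2\big(a\overline r(q_k)+b\underline r(q_k)\big)\big(2\rho\,\overline r(q_k)-\overline r(y)\big).\end{aligned} \tag{3}$$

*Proof.* Write $f=\overline r(q_k)$, $m=\underline r(q_k)$, $m_+=\underline r(z_k)$, $v=q_k-z_k$ and $h=\|v\|$. The number $m_+$ is at most the residual at $z_k$ of either selected constraint. So Lemma 2.2 gives
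$$2\langle G_{i_k}(q_k),v\rangle\le\min\{2fh,\ f^2+h^2-m_+^2\},$$
$$2\langle G_{\iota_k}(q_k),v\rangle\le\min\{2mh,\ m^2+h^2-m_+^2\}.$$
The left sides, weighted by $a$ and $b$, add up to $2h^2$. The four ways of choosing from the two minima yield
$$\begin{aligned}
g_1&:=h^2-afh-bmh\le0,\\
g_2&:=(2-b)h^2-2afh\le b(m^2-m_+^2),\\
g_3&:=(2-a)h^2-2bmh+a(m^2-f^2)\le a(m^2-m_+^2),\\
g_4&:=(2-a-b)h^2+a(m^2-f^2)\le(a+b)(m^2-m_+^2).
\end{aligned}$$
Put
$$\Phi=2af^2+2bm^2-h^2-4\rho f(af+bm).$$
Since the geometric mean is concave, $\Phi,g_1,\dots,g_4$ are convex functions of $(f^2,m^2,h^2)\in[0,\infty)^3$. All $g_i$ are negative when $f=1$ and $m=h>0$ is small.

Consider a point at which all $g_i\le0$. If $f>0$, then $(m/f,h/f)\in\mathcal A$, so $\Phi\ge0$ by the definition of $\rho$. If $f=0$, then $h\le bm$, and again $\Phi\ge0$. Lemma 2.3 now provides multipliers depending only on $a$ and $b$. For the actual step we obtain
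$$\Phi\ge-\sum_i\lambda_ig_i\ge\lambda(m_+^2-m^2),\qquad\lambda:=b\lambda_2+a\lambda_3+(a+b)\lambda_4 .$$
Finally, Lemma 2.2(ii) gives
$$\|z_k-y\|^2\le\|q_k-y\|^2-(2af^2+2bm^2-h^2)+2(af+bm)\overline r(y).$$
The last two inequalities imply (3). □

**Lemma 3.3.** *Assume (C1)–(C3), and suppose that (3) holds with some $\rho\in(0,1/2)$ and $\lambda\ge0$. There is $K$, depending only on $a,\rho,\lambda$, such that for all $n\ge0$,*
$$\overline r(q_n)\le K\left(\frac{d(q_0,\Omega)}{(n+1)^{\rho}}+\sum_{k=0}^{n-1}\frac{\|e_k\|}{(n-k)^{\rho}}\right). \tag{4}$$

*Proof.* Fix $n$. We may take $e_n=0$. Write $f_k=\overline r(q_k)$, $m_k=\underline r(q_k)$ and $af_k+bm_k=t_kf_k$ with $t_k\in[a,1]$. Put $L=2\lambda+3$ and $B_{n+1}=L/(2\rho)$. For $k=n,\dots,0$ define
$$D_k=4\rho-\frac L{B_{k+1}},\qquad B_k=B_{k+1}+\frac{4t_k}{D_k},\qquad\theta_k=\frac{t_k}{B_{k+1}}.$$
Then $2\rho\le D_k<4\rho$, $\ 2a\le B_k-B_{k+1}\le2/\rho$ and $0<\theta_k<1$.

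Starting from $y_0=P_\Omega q_0$ and $\phi_0=0$, let
$$y_{k+1}=(1-\theta_k)y_k+\theta_kq_k,\qquad\phi_{k+1}=(1-\theta_k)\phi_k+\theta_kf_k .$$
By convexity, $\overline r(y_k)\le\phi_k$. Put
$$W_k=\|q_k-y_k\|^2+\lambda\underline r(q_k)^2+B_k\phi_k^2,$$
and let $\widetilde W_{k+1}$ be $W_{k+1}$ with $z_k$ in place of $q_{k+1}$.

Apply (3) with $y=y_{k+1}$, noting that $q_k-y_{k+1}=(1-\theta_k)(q_k-y_k)$ and $m_k\le f_k$. With $u=(1-\theta_k)\phi_k$ we get
$$\begin{aligned}
\widetilde W_{k+1}-(1-\theta_k)^2W_k&\le2\lambda\theta_kf_k^2-2t_kf_k(2\rho f_k-u-\theta_kf_k)+B_{k+1}(u+\theta_kf_k)^2-B_ku^2\\
&=-t_k\Big(4\rho-\frac{2\lambda+3t_k}{B_{k+1}}\Big)f_k^2+4t_kf_ku-\frac{4t_k}{D_k}u^2\\
&\le-\frac{t_k}{D_k}(D_kf_k-2u)^2\le0 .
\end{aligned}$$
Since $\underline r$ is $1$-Lipschitz, the triangle inequality gives
$$\sqrt{W_{k+1}}\le(1-\theta_k)\sqrt{W_k}+\sqrt{1+\lambda}\,\|e_k\|. \tag{5}$$

Next,
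$$\theta_k=\frac{D_k}4\cdot\frac{B_k-B_{k+1}}{B_{k+1}}\ge\rho\log\frac{B_k}{B_{k+1}}-\frac L{2\rho B_{k+1}^2}.$$
Since $B_{k+1}\ge2a(n+1-k)$, the subtracted terms have a sum bounded independently of $n$. Therefore
$$\prod_{l=k}^n(1-\theta_l)\le K_1\Big(\frac{B_{n+1}}{B_k}\Big)^\rho\le K_2(n+1-k)^{-\rho},$$
with $K_1,K_2$ depending only on $a,\rho,\lambda$. To obtain (4), iterate (5) and use
$$W_0\le(1+\lambda)d(q_0,\Omega)^2,\qquad W_{n+1}\ge B_{n+1}\theta_n^2f_n^2\ge a^2f_n^2/B_{n+1}.\qquad\square$$

We now construct slow runs. The next four lemmas need only $a>0$ and $b\ge0$ in place of (C3). Fix numbers with
$$\begin{gathered}m\in(0,1),\quad X\in(0,1],\quad Y\in[0,1],\quad h:=aX+bmY\le1,\\ R:=\mathcal R(m,h)>0,\qquad 0<p<\tfrac12-R.\end{gathered} \tag{6}$$
Put $\nu=a+bm$ and $\mu=bm(1-m)$. Then
$$4\nu(\tfrac12-R)=h^2+2\mu, \tag{7}$$
so the range for $p$ is nonempty.

Let $\delta\le1/2$ be the reciprocal of a large integer, and let $\vartheta=1-\delta$. For a horizon $n$ and $0\le k\le n$ define
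$$s_k=\delta^{-2}+n-k,\qquad f_0=1,\qquad f_{k+1}=(1+p/s_k)f_k .$$
The number $f_k$ will be the largest residual at time $k$. Constants in $O(\cdot)$ never depend on $\delta,n,j,k$, and the required smallness of $\delta$ never depends on $n$.

**Lemma 3.4.** *For small $\delta$ there are vectors $\mathbf v_0,\dots,\mathbf v_n$ of norm $h$ and a basis $q_0,\dots,q_{n+1}$ of $\mathbb R^{n+2}$ such that $q_{k+1}=q_k-f_k\mathbf v_k$, $\|q_0\|=O(\sqrt{s_0})$, and*
$$\langle\mathbf v_j,\mathbf v_k\rangle=-\frac{\nu p}{s_k}+\mu\vartheta^{j-k-1}\Big(\delta+\frac p{s_k}\Big)\qquad(k<j), \tag{8}$$
$$\langle\mathbf v_j,q_k\rangle=f_k(\nu-\mu\vartheta^{j-k})\qquad(k\le j). \tag{9}$$
*Moreover, every linear map $U:\mathbb R^{n+2}\to\mathbb R^2$ satisfies*
$$\|U\|^2=O\Big(\sum_{k=0}^n\|U\mathbf v_k\|^2+\delta^2\|Uq_0\|^2\Big). \tag{10}$$

*Proof.* Let $\Gamma$ be the symmetric matrix with diagonal entries $h^2$ and off-diagonal entries given by (8). We first show that it is uniformly positive definite.

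Index its rows and columns by the integers $s_k$. Then
$$\Gamma=h^2I+\frac{\mu\delta}\vartheta\,\Theta-\nu p\,\mathsf H+Z,\qquad\Theta_{st}=\vartheta^{|s-t|},\quad\mathsf H_{st}=\frac1{\max\{s,t\}}.$$
The symmetric remainder $Z$ has absolute row sums $O(\delta)$, because $s_k\ge\delta^{-2}$. Hence $\|Z\|=O(\delta)$.

Extend a vector $y$ by zero to all positive integers, and put $\bar y_t=\delta\sum_{s\le t}\vartheta^{t-s}y_s$. Young's inequality gives $\|\bar y\|\le\|y\|$. Summing geometric series gives
$$\|\bar y\|^2=\frac\delta{1+\vartheta}\langle\Theta y,y\rangle,\qquad\sum_{s\le t}y_s=\sum_{s\le t}\bar y_s+\frac\vartheta\delta\,\bar y_t .$$
Since $\bar y_t=0$ for $t<\delta^{-2}$, Lemma 2.4 applied to $\bar y$ yields
$$\langle\mathsf Hy,y\rangle=\sum_{t\ge1}\frac1{t(t+1)}\Big(\sum_{s\le t}y_s\Big)^2\le(2+\delta)^2\|\bar y\|^2 .$$
Using $(1+\vartheta)/\vartheta\ge2$, we conclude that
$$\begin{aligned}\langle\Gamma y,y\rangle&\ge(h^2-O(\delta))\|y\|^2+(2\mu-4\nu p)\|\bar y\|^2\\&\ge\big(\min\{h^2,\ h^2+2\mu-4\nu p\}-O(\delta)\big)\|y\|^2 .\end{aligned}$$
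The minimum is positive by (6) and (7). So $\Gamma\succeq c_0I$ for small $\delta$, with $c_0>0$ independent of $\delta$ and $n$.

Choose $\mathbf v_0,\dots,\mathbf v_n\in\mathbb R^{n+2}$ with Gram matrix $\Gamma$. Let $V$ be their span and let $\mathbf u\perp V$ be a unit vector. There is $q'\in V$ with $\langle\mathbf v_j,q'\rangle=\nu-\mu\vartheta^j$ for all $j$, and $\|q'\|^2\le(n+1)\nu^2/c_0=O(s_0)$. Put
$$q_0=q'+\sqrt{s_0}\,\mathbf u,\qquad q_{k+1}=q_k-f_k\mathbf v_k.$$
These vectors form a basis, and (9) follows from (8) by induction on $k$.

Finally, $\|U|_V\|^2\le c_0^{-1}\sum_k\|U\mathbf v_k\|^2$ and $U\mathbf u=(Uq_0-Uq')/\sqrt{s_0}$. These give (10). □

Next we split each step between two constraints. Put
$$\kappa=1-Xh,\qquad\kappa'=m-Yh,\qquad\bar\kappa=\frac{a\kappa+bm\kappa'}\nu=\frac{\nu-\mu-h^2}\nu .$$
By (6), $|\kappa|<1$ and $|\kappa'|<1$. Fix $j\in\{0,\dots,n\}$. For $k\le j$ define
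$$\psi_k=f_k,\qquad\psi_k'=f_k\big(1-(1-m)\vartheta^{j-k}\big).$$
For $j<k\le n+1$ put $\pi_k=\vartheta^{k-j-1}$ and define
$$\psi_k=\frac{\langle\mathbf v_j,q_k\rangle}\nu+f_j\pi_k(\kappa-\bar\kappa),\qquad\psi_k'=\frac{\langle\mathbf v_j,q_k\rangle}\nu+f_j\pi_k(\kappa'-\bar\kappa).$$

**Lemma 3.5.** *For small $\delta$ the following hold:*

(i) $a\psi_k+bm\psi_k'=\langle\mathbf v_j,q_k\rangle$ *for all $k$;*

(ii) $(\psi_j,\psi_j')=f_j(1,m)$ *and* $(\psi_{j+1},\psi'_{j+1})=f_j(\kappa,\kappa')$;

(iii) $|\psi_k|<f_k$ *and* $|\psi_k'|<f_k$ *for $k>j$;*

(iv) *for $0\le k\le n$ with $k\ne j$, the numbers $\langle\mathbf v_j,\mathbf v_k\rangle$, $(\psi_{k+1}-\psi_k)/f_k$ and $(\psi'_{k+1}-\psi'_k)/f_k$ are $O(\Delta_k)$, where $\Delta_k=1/s_k+\delta\vartheta^{|k-j|}$ and $\sum_k\Delta_k^2=O(\delta)$.*

*Proof.* Part (i) follows from (9) and the definition of $\bar\kappa$. Part (ii) follows from $\langle\mathbf v_j,q_{j+1}\rangle=f_j(\nu-\mu-h^2)$. Part (iv) is read off from (8) and the definitions, using that $\vartheta\ge1/2$, that $s_k$ decreases and that $f_k$ increases.

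For (iii), let $k>j$. By (8),
$$\frac{\langle\mathbf v_j,q_k\rangle}\nu=f_j\bar\kappa+\frac p{s_j}\sum_{j<l<k}f_l-\frac\mu\nu\Big(\delta+\frac p{s_j}\Big)\sum_{j<l<k}f_l\vartheta^{l-j-1}.$$
We have $1\le f_l/f_j\le(1+\delta^2)^{l-j}$, and
$$\delta\sum_{i\ge0}\vartheta^i\big((1+\delta^2)^{i+1}-1\big)=\frac{1+\delta^2}{1-\delta\vartheta}-1=O(\delta).$$
So the subtracted term equals $f_j\big(\frac\mu\nu(1-\pi_k)+O(\delta)\big)$. Since $\bar\kappa-\mu/\nu=4R-1$, we obtain
$$\frac{\psi_k}{f_k}=\frac{f_j}{f_k}\big(\pi_k\kappa+(1-\pi_k)(4R-1)\big)+J_k+O(\delta),\qquad J_k:=\frac p{s_jf_k}\sum_{j<l<k}f_l .$$
Here $0\le J_k\le p(k-j-1)/s_j\le p$. Also $\pi_kJ_k\le\delta$, because $i\vartheta^i\le1/\delta$ for all $i\ge0$. Thus $J_k\le(1-\pi_k)p+\delta$, and
$$-\max\{|\kappa|,|4R-1|\}-O(\delta)\le\frac{\psi_k}{f_k}\le\max\{|\kappa|,\ p,\ 4R-1+p\}+O(\delta).$$
Both maxima are less than $1$, since $0<R<1/2$ and $4R-1+p<3R-1/2$. The same argument with $\kappa'$ applies to $\psi'_k$. □

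**Lemma 3.6.** *In addition to (6), assume that*
$$X<1,\qquad Y<1,\qquad m^2<1-2Xh+h^2,\qquad 2mY<h. \tag{11}$$
*For small $\delta$ there are linear operators $\mathcal T_j,\mathcal T_j':\mathbb R^{n+2}\to\mathbb R^2$ of norm less than one such that, for $0\le j,k\le n$:*

(i) $\|\mathcal T_jq_k\|$ *and* $\|\mathcal T_j'q_k\|$ *lie in* $[mf_k,f_k]$, *with* $\|\mathcal T_kq_k\|=f_k$ *and* $\|\mathcal T'_kq_k\|=mf_k$;

(ii) $q_{j+1}=q_j-a\,\mathcal T_j^*\mathcal T_jq_j-b\,\mathcal T_j'^*\mathcal T_j'q_j$.

*Proof.* By (11) we can fix $\hat m\in(m,1)$ with
$$\hat m^2<\min\{1-2Xh+h^2,\ m^2-2mYh+h^2\}.$$
Let $\Xi$ be the continuous even function that equals $\sqrt{\hat m^2-t^2}$ on $[0,m]$, is affine on $[m,\hat m]$, and vanishes on $[\hat m,\infty)$. It is Lipschitz continuous. A chord lies below a concave arc, so
$$\Xi(t)^2\le\max\{\hat m^2-t^2,0\},\qquad m^2<t^2+\Xi(t)^2<1\qquad(|t|<1). \tag{12}$$

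Define $\mathcal T_j$ on the basis $q_0,\dots,q_{n+1}$ by
$$\mathcal T_jq_k=\begin{cases}(\psi_k,\ 0),&k\le j,\\ \big(\psi_k,\ f_k\Xi(\psi_k/f_k)\big),&k>j,\end{cases}$$
and define $\mathcal T'_j$ in the same way from $\psi'_k$. The second coordinate prevents a constraint that has already been used from becoming the least violated one. Part (i) follows from the definitions, Lemma 3.5(iii) and (12).

By Lemma 3.5(i) and (ii), for every $k$,
$$\langle a\,\mathcal T_j^*\mathcal T_jq_j+b\,\mathcal T_j'^*\mathcal T_j'q_j,\ q_k\rangle=f_j(a\psi_k+bm\psi_k')=\langle f_j\mathbf v_j,q_k\rangle .$$
Since the $q_k$ form a basis, this proves (ii).

It remains to bound the norms. The function $(f,\psi)\mapsto f\,\Xi(\psi/f)$ is Lipschitz on $\{f>0,\ |\psi|\le f\}$. Hence Lemma 3.5(iv) gives $\mathcal T_j\mathbf v_k=O(\Delta_k)$ for $k\ne j$. By Lemma 3.5(ii),
$$\mathcal T_j\mathbf v_j=\big(Xh,\ -\Xi(\kappa)+O(\delta^2)\big),\qquad\mathcal T'_j\mathbf v_j=\big(Yh,\ -\Xi(\kappa')+O(\delta^2)\big). \tag{13}$$
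Let $Ux=\mathcal T_jx-h^{-2}\langle\mathbf v_j,x\rangle\mathcal T_j\mathbf v_j$. Then $U\mathbf v_j=0$, $Uq_0=O(1)$, and $U\mathbf v_k=O(\Delta_k)$ for $k\ne j$. So $\|U\|=O(\sqrt\delta)$ by (10). Treating $\mathcal T_j'$ in the same way, we get
$$\|\mathcal T_j\|\le\sqrt{X^2+\frac{\Xi(\kappa)^2}{h^2}}+O(\sqrt\delta),\qquad\|\mathcal T'_j\|\le\sqrt{Y^2+\frac{\Xi(\kappa')^2}{h^2}}+O(\sqrt\delta). \tag{14}$$
Finally,
$$\kappa^2+(1-X^2)h^2=1-2Xh+h^2>\hat m^2,$$
$$\kappa'^2+(1-Y^2)h^2=m^2-2mYh+h^2>\hat m^2 .$$
Together with (12) and $X,Y<1$, these show that both leading terms in (14) are less than one. □

**Lemma 3.7.** *In Lemma 3.6, suppose also that $b>0$ and*
$$a^2(1-X^2)=b^2m^2(1-Y^2). \tag{15}$$
*Then $(q_0,0),\dots,(q_n,0)\in\mathbb R^{n+2}\times\mathbb R^2$ is a run of Algorithm 1, with $e_k\equiv0$ and largest residuals $f_k$, for a CFP with $2n+2$ linear subspaces.*

*Proof.* We use the standard dilation of a contraction. Fix $j$, drop it from the operators, and put
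$$D=(I-\mathcal T\mathcal T^*)^{1/2},\qquad D'=(I-\mathcal T'\mathcal T'^*)^{1/2}.$$
By (13), the vectors $g=\mathcal T^*\mathcal Tq_j$ and $g'=\mathcal T'^*\mathcal T'q_j$ have components $Xf_j$ and $mYf_j$ along $\mathbf v_j/h$. Since $ag+bg'=f_j\mathbf v_j$, the parts of $ag$ and $bg'$ orthogonal to $\mathbf v_j$ have equal norms. Hence (15) gives
$$a^2\|D\mathcal Tq_j\|^2=a^2(f_j^2-\|g\|^2)=b^2(m^2f_j^2-\|g'\|^2)=b^2\|D'\mathcal T'q_j\|^2 .$$
Choose an orthogonal $2\times2$ matrix $V$ with $aD\mathcal Tq_j+bV^*D'\mathcal T'q_j=0$, and define
$$\widetilde{\mathcal T}(x,y)=\mathcal Tx+Dy,\qquad\widetilde{\mathcal T}'(x,y)=\mathcal T'x+D'Vy .$$
Then $\widetilde{\mathcal T}\widetilde{\mathcal T}^*=I$. So for $Q=\ker\widetilde{\mathcal T}$ we have $I-P_Q=\widetilde{\mathcal T}^*\widetilde{\mathcal T}$ and $d((x,0),Q)=\|\mathcal Tx\|$. The same holds for $\widetilde{\mathcal T}'$. The residuals are therefore unchanged, and by the choice of $V$ the step at $(q_j,0)$ is $(f_j\mathbf v_j,0)$. □

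**Theorem 3.8.** *Assume (C3) and let $\rho=\rho(a,b)$. For every problem satisfying (C1) and (C2), each run of Algorithm 1 obeys (4), with $K$ depending only on $a$ and $b$. Moreover, for every $\varepsilon>0$ there is $c>0$ such that*
$$c\,(n+1)^{-\rho-\varepsilon}\le E_n(a,b)\le K(n+1)^{-\rho}\qquad\forall n\ge0 .$$

*Proof.* The upper bounds follow from Lemmas 3.2 and 3.3. We prove the lower bound in two steps.

**Step 1.** We claim that there are data satisfying (6) and (11) with $R<\rho+\varepsilon$.

The left sides in (2) are homogeneous and the right sides are positive. So multiplying a minimizer by a factor slightly below one makes all four inequalities strict. After a small perturbation we also have $m,h>0$, while $\mathcal R(m,h)<\rho+\varepsilon$. Then $m<1$, $h<1$, and $R>0$ by Remark 3.1. The four strict inequalities together say that
$$h<a\overline X+bm\overline Y,\qquad\overline X=\min\Big\{1,\frac{1-m^2+h^2}{2h}\Big\},\quad\overline Y=\min\Big\{1,\frac h{2m}\Big\}.$$
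Multiply $\overline X$ and $\overline Y$ by $h/(a\overline X+bm\overline Y)\in(0,1)$. The resulting $X,Y$ satisfy $h=aX+bmY$ and (11).

**Step 2.** Choose $p$ in (6) with $1/2-p<\rho+\varepsilon$, and fix a small $\delta$. By Lemma 3.6, $q_0,\dots,q_n$ is a run for the $2n+2$ constraints $\mathcal T_jx=0$ and $\mathcal T'_jx=0$. The only ties at time $k$ are among $\mathcal T_k,\dots,\mathcal T_n$, and the run takes the first of them. We have $0\in\Omega$, $\|q_0\|=O(\sqrt{s_0})$, and
$$\overline r(q_n)=f_n\ge\prod_{k<n}\Big(1+\frac1{s_k}\Big)^p=\Big(\frac{\delta^{-2}+n+1}{\delta^{-2}+1}\Big)^p .$$
Dividing the run by $\|q_0\|$ gives $E_n(a,b)\ge c(n+1)^{p-1/2}$, with $c>0$ independent of $n$. □

**Corollary 3.9.** *Under (C3), $\rho(a,0)=(2-a)/4$, and $\rho(a,b)<\rho(a,0)$ whenever $b>0$. For $a=1-\gamma$, $b=\gamma$ and $m_0=a/(1+a)$:*

(i) $\rho(a,b)>1/4$ *if* $0<\gamma<1/2$;

(ii) $\rho(a,b)=1/4$ *if* $\gamma=0$ *or* $1/2\le\gamma\le2/3$;

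(iii) $\rho(a,b)=\big(\sqrt{a-2bm_0^2}-a\big)/b<1/4$ *if* $2/3<\gamma<1$.

*Proof.* If $b=0$, then $h\le a$ on $\mathcal A$, so $(0,a)$ is a minimizer. If $b>0$, then $a<1$. For small $m>0$ we then have $(m,a)\in\mathcal A$ and $\mathcal R(m,a)<(2-a)/4$.

Now let $a+b=1$ and $b>0$. Put
$$\Psi=4(a+bm)\big(\mathcal R(m,h)-\tfrac14\big)=a+2bm^2-bm-h^2.$$
Note that $a+bm_0=2m_0$, and that the second inequality of (2) reads $h\le2m_0$. The first, second and fourth inequalities give, respectively,
$$\begin{aligned}\Psi&\ge b(1+a)(1-m)(m_0-m),\\ \Psi&\ge b(m-m_0)(2m+2m_0-1),\\ \Psi&\ge m\big((1+b)m-b\big).\end{aligned} \tag{16}$$
Each bound is an equality when the corresponding constraint is.

**Case 1:** $b<1/2$. Then $b/(1+b)<m_0$. The first and third bounds in (16) show that $\Psi>0$ on the compact set $\mathcal A$. This proves (i).

**Case 2:** $b\ge1/2$. Then $m_0\le1/3$. If $m\le1-h$, the last two inequalities of (2) follow from the first two. Hence $(m,2m_0)\in\mathcal A$ for $m_0\le m\le1-2m_0$. Also $\mathcal R(m_0,2m_0)=1/4$.

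If $b\le2/3$, then $m_0\ge1/4$, and the first two bounds in (16) give $\Psi\ge0$. This proves (ii).

If $b>2/3$, then $m_0<1/4$. On $\mathcal A$ we have $\mathcal R(m,h)\ge\mathcal R(m,2m_0)$. The derivative of the latter has the sign of $m-\mathcal R(m,2m_0)$, which is the sign of $bm^2+2am-a+2m_0^2$. So its minimum over $m\ge0$ is attained at the positive root $m_1$ of this polynomial, and equals $m_1$. The derivative is negative at $m_0$, so $m_0<m_1<1/4<1-2m_0$. Thus $(m_1,2m_0)\in\mathcal A$, which proves (iii). □

For the CFP with exact projections there is a closed formula for all weights. Let $E_n^P(\gamma)$ be defined as $E_n(1-\gamma,\gamma)$, but over problems with all $\mathcal T_i=I$.

**Theorem 3.10.** *Let $\gamma\in[0,1)$, $a=1-\gamma$, $b=\gamma$, and*
$$\rho_P(\gamma)=\begin{cases}\dfrac{1+2\gamma-2\gamma^2}{4(1+\gamma)},&0\le\gamma\le\frac12,\\[2mm] \dfrac14,&\frac12\le\gamma<1.\end{cases}$$
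*For every consistent CFP, each run of Algorithm 1 obeys (4) with $\rho=\rho_P(\gamma)$ and $K$ depending only on $\gamma$. For every $\varepsilon>0$ there is $c>0$ such that $E_n^P(\gamma)\ge c(n+1)^{-\rho_P(\gamma)-\varepsilon}$ for all $n$. The maximum of $\rho_P$ is $(3-\sqrt6)/2$, attained only at $\gamma=(\sqrt6-2)/2$.*

*Proof.* First let $\gamma>0$. Put $\omega=\min\{a,b\}$ and $m_*=\omega/(1+\omega)$. Substitution shows that $\rho_P(\gamma)=\mathcal R(m_*,a+bm_*)$.

**Step 1.** We claim that (3) holds with $\rho=\rho_P(\gamma)$. Use the notation in the proof of Lemma 3.2, and let $u,u'$ be the two selected projections of $q_k$. Then $z_k=au+bu'$, so
$$m_+\le\omega\|u-u'\|,\qquad h^2=af^2+bm^2-ab\|u-u'\|^2.$$
Therefore
$$g_5:=h^2-af^2-bm^2+ab\omega^{-2}m^2\le ab\omega^{-2}(m^2-m_+^2).$$
The function $g_5$ is linear in $(f^2,m^2,h^2)$, and it is negative for $f=1$ and small $m=h$. So the proof of Lemma 3.2 applies to the pair $g_1,g_5$, once we check that $\Phi\ge0$ when $f=1$ and $g_1,g_5\le0$.

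In that case $\Phi\ge\max\{\Phi_1(m),\Phi_5(m)\}$, where
$$\Phi_1(m)=2a+2bm^2-(a+bm)^2-4\rho(a+bm),$$
$$\Phi_5(m)=a+bm^2+ab\omega^{-2}m^2-4\rho(a+bm).$$
Both functions are convex. Both vanish at $m_*$, because $(a+bm)^2=a+bm^2-ab(1-m)^2$ and $1-m_*=m_*/\omega$. Since $\omega\le a$, we have $2m_*\le a+bm_*$ and $m_*(1+a\omega^{-2})\ge1$. Hence
$$\Phi_1'(m_*)=2b(2m_*-a-bm_*-2\rho)<0,$$
$$\Phi_5'(m_*)=2b\big(m_*(1+a\omega^{-2})-2\rho\big)>0 .$$
So $\Phi_1\ge0$ to the left of $m_*$, and $\Phi_5\ge0$ to the right. This proves the claim, and Lemma 3.3 gives (4).

**Step 2.** Take $m<m_*$ close to $m_*$. For $X=Y=1$ we have $1-h=b(1-m)>m$ and $h=a+bm>2m$. Therefore, for small $t>0$, the numbers
$$X=\sqrt{1-t^2/a^2},\qquad Y=\sqrt{1-t^2/(bm)^2}$$
satisfy (6), (11) and (15), with $R$ as close to $\rho_P(\gamma)$ as we wish. Lemma 3.7 and the estimate in Step 2 of Theorem 3.8 give the lower bound.

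**Step 3.** For $\gamma=0$, the upper bound is part of Theorem 3.8. For the lower bound, use Lemmas 3.4 and 3.5 with $a=X=h=1$ and $b=0$, so that $R=1/4$. The $\mathbf v_j$ are then unit vectors with $|\langle\mathbf v_j,q_k\rangle|\le f_k=\langle\mathbf v_k,q_k\rangle$. So $q_0,\dots,q_n$ is a run for the hyperplanes $\mathbf v_j^\perp$, and the same estimate applies.

Finally, on $[0,1/2]$ the derivative of $\rho_P$ has the sign of $1-4\gamma-2\gamma^2$. This locates the maximum. □

We now return to the bilevel method, including its inertial and correction terms.

**Theorem 3.11.** *In Algorithm 1.1, let $A=0$, $C=\mathcal H$ and $S_i=P_{Q_i}$. Assume (C1), (C2) and conditions (ii), (iii) of Section 1. Let $\gamma_n\equiv\gamma\in(0,1)$, $\tau_{n,i}\equiv\tau\in(0,1]$, and $\sigma_n=\sigma(n+1)^{-t}$ with $\sigma,t\in(0,1]$. Let $x^*$ solve the VIP for $F$ over $\Omega$, and put*
$$M=\sup_n\max\{\|q_n-x^*\|,\ \|Fz_n\|,\ \varepsilon_n/\sigma_n\},\qquad\rho=\rho\big((1-\gamma)\tau,\gamma\tau\big).$$
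*Then $M<\infty$ and*
$$\max_id(\mathcal T_ix_n,Q_i)\le K'M\,n^{-t\rho}\qquad\forall n\ge1,$$
*where $K'$ depends only on $\gamma$ and $\tau$. For $t=1$, no bound of this form holds with a larger exponent.*

*Proof.* Finiteness of $M$ follows from [2, Lemma 3.6]. The sequence $\{q_k\}$ is a run of Algorithm 1 with
$$\|e_k\|\le\sigma_k\|Fz_k\|+2\varepsilon_{k+1}\le3M\sigma_k.$$
Apply (4) from the index $n-\ell$, where $\ell=\lfloor n^t/2\rfloor$. On this range $\|e_k\|\le6Mn^{-t}$, so
$$\overline r(q_n)\le KM\big((\ell+1)^{-\rho}+12\,n^{-t}\ell^{1-\rho}\big)\le14KMn^{-t\rho}.$$
Since $\|x_n-q_n\|\le2M\sigma_n$, we may take $K'=14K+2$.

Now let $t=1$ and $\varepsilon\in(0,1)$. Take the linear constraints from the proof of Theorem 3.8, with the normalized starting point as $x_1$. Let $F=\varepsilon I$, $\alpha_k=\beta_k=0$ and $\varepsilon_k=\sigma_k^2$. Then $x^*=0$, the norms of the iterates do not increase, and $M\le1$. By homogeneity, $x_{n+1}$ is the last point of the normalized run multiplied by
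$$\prod_{k=1}^n(1-\varepsilon\sigma_k)\ge\prod_{k=1}^n\Big(\frac k{k+1}\Big)^{\varepsilon}=(n+1)^{-\varepsilon}.$$
So $\overline r(x_{n+1})\ge c(n+1)^{-\rho-2\varepsilon}$, and $\varepsilon$ is arbitrary. □

**Remark 3.12.** These results relate to [2], [7] and [13] as follows.

(i) For the MSFP, Theorem 3.11 adds a feasibility rate to the strong convergence theorem of [2]. The exponent and the constant $K'$ do not depend on $N$ or on the dimension, and no error bound is assumed.

(ii) The exponent $1/4$ of [13] appears at $(a,b)=(1,0)$, and the case $b=0$ serves only as a baseline here. For $b>0$, the exponent also depends on how large the smallest residual can remain from one step to the next. This is the content of the last three inequalities in (2).

(iii) Appending a vacuous constraint $Q_{N+1}=\mathcal H_{N+1}$ makes the second step vanish. The resulting method is still an instance of Algorithm 1.1, so it keeps the strong convergence of [2]. By Corollary 3.9, its guaranteed exponent rises strictly, from $\rho(a,b)$ to $(2-a)/4$.

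## 4. Numerical illustrations

The values below are evaluations of the formulas in Section 3. No simulations are involved.

**Example 4.1.** (Impact of the weight $\gamma$.) Table 1 lists the exponents for $\tau=1$. The weight $\gamma=2/3$ specified in [2, Example 4.1] is the largest one that loses nothing in the exponent against the greedy rule for the MSFP. As $\gamma\to1$, the MSFP exponent is asymptotic to $\sqrt{1-\gamma}$.

TABLE 1. Worst-case last-iterate exponents for $\tau=1$.

| $\gamma$ | 0 | 0.1 | 0.25 | 0.5 | 2/3 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|---|
| Max–min, CFP | 0.250 | 0.268 | 0.275 | 0.250 | 0.250 | 0.250 | 0.250 |
| Max–min, MSFP | 0.250 | $>1/4$ | $>1/4$ | 0.250 | 0.250 | 0.213 | 0.090 |
| Second step deleted | 0.250 | 0.275 | 0.313 | 0.375 | 0.417 | 0.475 | 0.498 |

**Example 4.2.** (Impact of the second index.) Let $a=1-\gamma$ and $b=\gamma\in(0,1)$, but allow $\iota_k$ to be any index. Take $m\in(m_0,1)$. The equality case of the first bound in (16) gives $\mathcal R(m,a+bm)<1/4$. Choose $X,Y<1$ close to $1$ and satisfying (15), so that $0<R<1/4$.

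Repeat the proof of Lemma 3.6 with $\Xi=0$. The last two conditions in (11) are no longer needed for (14) to give norms below one. Only the lower bound $mf_k$ on the residuals is lost, so $\mathcal T_k$ is still most violated at $q_k$. Use $\mathcal T_k'$ as the second constraint. The dilation in Lemma 3.7 is unchanged.

Hence, with an arbitrary second index, the worst-case exponent is below $1/4$ even for the CFP.

**Example 4.3.** (Impact of long steps.) Fix $\gamma\in(0,1)$ and $\Lambda\ge2$. Use the step size $1$ for the most violated constraint and $\Lambda$ for the least violated one, so that $a=1-\gamma$ and $b=\gamma\Lambda$. The data $m=\Lambda^{-1/2}$, $X=1/2$, $Y=0$ satisfy (6) and (11), and
$$R<\frac1{2\gamma\sqrt\Lambda}.$$
Here $\Xi(\kappa')^2=\hat m^2-m^2$. Taking $\hat m$ close to $m$ and then $\delta$ small, we get $\|\mathcal T_j'\|^2\le1/\Lambda$ from (14). Both step sizes therefore satisfy (1) with $\epsilon=1$.

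So the worst-case exponent for these admissible steps is at most $1/(2\gamma\sqrt\Lambda)$. Consequently, no positive exponent is valid for all bounded step sizes allowed by (1).

**Example 4.4.** (Impact of the class of mappings.) Let $N=1$, $\mathcal H=\mathbb R$, $\mathcal T_1=I$ and $\tau=1$. For a given $n\ge1$, put $Sx=x-1/(2n)$ if $x>1/2$, and $Sx=0$ otherwise. Then $\mathrm{Fix}(S)=\{0\}$ and $x(x-Sx)\ge(x-Sx)^2$, so $S$ is $(-1)$-demimetric. Also $|x-Sx|\ge\min\{|x|,1/(2n)\}$, so $I-S$ is demiclosed at zero.

From $q_0=1$ we reach $q_n=1/2$, where the residual is $1/2$. Thus general demimetric mappings admit no uniform last-iterate rate.

## 5. Conclusions

For split feasibility problems with $\|\mathcal T_i\|\le1$, a constant weight and a constant step size $\tau\le1$, we determined the worst-case last-iterate exponent of the max–min rule. The minimality of the second index, which the convergence proof in [2] does not use, changes this exponent. For $\tau=1$ and $0<\gamma<1/2$ it makes the rule strictly faster than the greedy one in the worst case, although dropping the second step is faster still.

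The results have three limits. The lower bounds lose a factor $n^{-\varepsilon}$, so they fix the exponent but not the exact order. The examples use $2n+2$ constraints, so faster rates are not excluded for fixed $N$ or fixed dimension. Finally, we prove no rate when the pseudomonotone lower-level VIP is present.

## 6. List of abbreviations

(a) Split Common Fixed Point Problem (SCFPP)

(b) Multiple-Set Split Feasibility Problem (MSFP)

(c) Convex Feasibility Problem (CFP)

(d) Variational Inequality Problem (VIP)

## References

[1] P.A. Borodin, E. Kopecká, *Alternating projections, remotest projections, and greedy approximation*, J. Approx. Theory, **260**(2020), 105486.

[2] L.C. Ceng, D. Ghosh, H. ur Rehman, X. Zhao, *Modified subgradient extragradient for bilevel pseudomonotone variational inequality with split common fixed point problem constraint*, Fixed Point Theory, **26**(2025), no. 2, 409-440.

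[3] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems, **21**(2005), 2071-2084.

[4] Y. Censor, A. Nisenbaum, S. Reich, *Remotest operator control string-averaging methods in feasibility-seeking*, arXiv:2611.30201, 2026.

[5] M. Dereziński, X. Dong, *Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size*, arXiv:2604.09909, 2026.

[6] Y. Drori, M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., **145**(2014), 451-482.

[7] M. Eslamian, A. Kamandi, *A novel method for hierarchical variational inequality with split common fixed point constraint*, J. Appl. Math. Comput., **70**(2024), 1837-1857.

[8] L.G. Gubin, B.T. Polyak, E.V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys., **7**(1967), no. 6, 1-24.

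[9] G.H. Hardy, J.E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

[10] T.S. Motzkin, I.J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., **6**(1954), 393-404.

[11] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] M. Zamani, F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134, 2023.

[13] M. Zamani, F. Glineur, *Exact convergence rate of the subgradient method by using Polyak step size*, arXiv:2407.15195, 2024.
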